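\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\im}{\mathrm{i}}

\begin{document}
\begin{frontmatter}

\title{Unbiased Parameter Estimation via DREM with Blind Annihilators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic regressor extension and mixing (DREM) with annihilators estimates the parameters of a perturbed linear regression up to an adjustable error, provided that excitation conditions hold and a known half of the regressor is independent of the perturbation. This paper proposes an annihilator that is computed from the data. The regressor is assumed to be bounded, and the perturbation to be a sum of finite-power terms, each uncorrelated with some regressor element and its filtered copies. These elements need not be known, and every element may be correlated with the sum. Under a rank condition on the signals that the elements have in common, the error converges to zero, at the rate $O(1/t)$ for finite sums of sinusoids. With no excitation condition, and with a gain that grows slowly enough, the estimate converges to the set of parameters compatible with the data. Hence identifiability is necessary and sufficient for such gains. If the whole perturbation is independent of some unknown elements, identifiability alone gives an arbitrarily small error with a gain chosen without knowledge of the signals, while no law can guarantee zero error.
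\end{abstract}

\end{frontmatter}

\section{Introduction}
Many adaptive controllers and observers rely on online estimation of the constant vector $\theta\in\R^n$ in the regression equation
\begin{equation}\label{lre}
z(t)=\varphi^{\top}(t)\theta+w(t),\quad t\ge0,
\end{equation}
where $z(t)\in\R$ and $\varphi(t)\in\R^n$ are measured and $w(t)\in\R$ is an unknown perturbation.

The DREM procedure of \cite{drem} first extends \eqref{lre} to a square system $\lambda=\Omega\theta+W$. It then multiplies this system by $\mathrm{adj}\{\Omega\}$, which gives $n$ scalar equations
\begin{equation}\label{mix}
\mathcal{Y}_i=\Delta\theta_i+\mathcal{W}_i,\quad
\mathcal{Y}:=\mathrm{adj}\{\Omega\}\lambda,\quad \Delta:=\det\Omega .
\end{equation}
For $w\equiv0$, \cite{wang} showed that identifiability of $\theta$ is enough for online estimation. If $w$ is correlated with $\varphi$, the usual extensions give biased estimates.

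Several ways to remove the bias are known. Instrumental variable methods \citep{iv} use signals that are known to be uncorrelated with $w$, for instance filtered copies of a single regressor element. On this basis, \cite{ivdrem} obtained exact convergence of DREM for linear plants. Bias-eliminated least squares \citep{bels} is closely related to these methods \citep{gilson}. \cite{src} combined it with DREM for the general equation \eqref{lre}. Their Theorem~2 bounds the asymptotic error by a quantity $\varepsilon(T)$ that vanishes as the window length $T$ grows. It assumes persistent excitation of a doubled regressor (\textbf{C1}), independence of $w$ from at least half of the elements (\textbf{C2}), known eliminator matrices that select these elements and satisfy a determinant condition (\textbf{C3}), and an inequality on the adaptive gain (\textbf{C4}). The authors single out knowledge of the eliminators as the chief obstacle to implementation, and leave the relaxation of \textbf{C1} and \textbf{C3} open. In the later Theorem~4 of \cite{gpebo} the gain inequality is removed, but the known half, persistent excitation and the residual error remain.

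Instruments of unknown validity are studied in econometrics, see \cite{andrews}, \cite{kang} and, for vector parameters and independent samples, \cite{mei}. There, sufficiently many of the candidate instruments must be valid. Thus all of the above methods for perturbed equations need some of the available signals to be uncorrelated with the \emph{whole} perturbation. This can fail when every sensor has its own error, as in errors-in-variables problems \citep{eiv}.

In this study the regressor is bounded, and $w$ is a sum of finite-power terms, each independent of some regressor element. One estimation law is proposed, with the following properties.

\emph{i}) Under a rank condition the error converges to zero (Theorem~\ref{th1}). The eliminators need not be known, and no element has to be independent of $w$. Conditions \textbf{C1}--\textbf{C3} are a special case (Corollary~\ref{cor1}).

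\emph{ii}) The rank condition can be replaced by identifiability, which is necessary for any law (Theorem~\ref{th2}). The error then converges to zero if a gain grows slowly enough. If $w$ is independent of some unknown elements, the bound $\varepsilon(T)$ needs no such restriction, and it cannot be improved to zero (Proposition~\ref{pr1}). This settles how far \textbf{C1} and \textbf{C3} can be relaxed.

\emph{iii}) For almost periodic signals the conditions are explicit (Proposition~\ref{pr2}). No frequency may be present in $w$ and in \emph{all} elements of $\varphi$ at once, and the frequencies common to all elements must excite $\varphi$.

The design uses several classical tools. The annihilator is a parallel sum in the sense of \cite{ad}, and its matrix is related to canonical analysis of several sets \citep{kettenring}. The extension uses the determinant-increasing step of optimal design \citep{wynn,khachiyan}, and it stores informative data as in concurrent learning \citep{cl}. Correlation constraints on the noise were used for parameter bounding by \cite{hakvoort}, and the two-point lower bound is standard in set-membership estimation \citep{mv}. The contribution is the annihilation of an unknown sum of perturbations by these means, together with the proof that it loses no identifiable parameter.

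\section{Problem Statement}
A signal $x$ has \emph{finite power} if $\sup_{t\ge1}t^{-1}\int_0^tx^2ds<\infty$. A \emph{channel} $\Xi=(\xi_1,\xi_2,\dots)$ is a finite or countable, uniformly bounded list of scalar signals, generated causally from $\varphi$ or measured separately. A signal $x$ is \emph{independent} of $\Xi$, written $x\perp\Xi$, if it has finite power and
\begin{equation}\label{ind}
\lim_{t\to\infty}\frac1t\int_0^t\xi_a(s)x(s)\,ds=0\quad\text{for every }a.
\end{equation}
No stationarity and no rate of convergence are required here.

Let $\cH(s)=\frac{\alpha}{s+\alpha}$ with $\alpha>0$. For a nonempty set $S\subset\{1,\dots,n\}$, the channel $\Xi_S$ consists of the signals $\cH^d[\varphi_i]$, $i\in S$, $d=0,1,\dots$, listed in order of nondecreasing $d$.

A \emph{hypothesis} is a finite list of channels $h=(\Xi^1,\dots,\Xi^r)$. It defines the linear space of perturbations
\[
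\cP_h:=\{x_1+\dots+x_r:\ x_j\perp\Xi^j\}.
\]

\textbf{Assumption 1.} \emph{The regressor $\varphi$ is bounded. A finite family $\cF$ of hypotheses is given, and $w\in\cP_{h^*}$ for some unknown $h^*\in\cF$.}

The following three families express decreasing amounts of prior information.
\begin{enumerate}
\item[\textbf{F1)}] $\cF=\{(\Xi_S)\}$. The independent elements are known.
\item[\textbf{F2)}] $\cF=\{(\Xi_S):|S|=n-m\}$ with $m\le n-1$. At most $m$ elements depend on $w$, and it is not known which.
\item[\textbf{F3)}] $\cF=\{(\Xi_{\{1\}},\dots,\Xi_{\{n\}})\}$. Each term of $w$ is independent of at least one element, and all elements may depend on $w$.
\end{enumerate}

Put $\tilde\theta:=\hat\theta-\theta$. A causal estimation law is sought that ensures
\begin{equation}\label{goal}
\lim_{t\to\infty}\|\tilde\theta(t)\|=0.
\end{equation}
We also consider the weaker goal of \cite{src}, in which the law has a parameter $T$:
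\begin{equation}\label{goalT}
\limsup_{t\to\infty}\|\tilde\theta(t)\|\le\varepsilon(T),\quad
\lim_{T\to\infty}\varepsilon(T)=0.
\end{equation}

The parameters compatible with the measurements form the set
\begin{equation}\label{K}
\cK:=\{\vartheta\in\R^n:\ z-\varphi^\top\vartheta\in\cP_h\text{ for some }h\in\cF\}.
\end{equation}
We call $\theta$ \emph{identifiable} if $\cK=\{\theta\}$. This is necessary for both goals. Indeed, if $\vartheta\in\cK$ and $\vartheta\ne\theta$, then the pairs $(\theta,w)$ and $(\vartheta,z-\varphi^\top\vartheta)$ satisfy Assumption~1 and produce the same measurements. No law meets \eqref{goal} or \eqref{goalT} for both.

\section{Main result}
Time is divided into blocks $I_k=[2^{k-1},2^k)$, $k\ge1$. For scalar or vector signals put
\[
\ip{x}{y}_k:=2^{1-k}\int_{I_k}xy^\top ds,\quad
\|x\|_k^2:=\mathrm{tr}\ip{x}{x}_k .
\]
The law is tuned by a nondecreasing sequence of gains $\mu_k\ge1$. Its first three steps are carried out for each $h=(\Xi^1,\dots,\Xi^r)\in\cF$.

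The first step is annihilation. Fix a sequence $q_1=1,q_2,\dots$ that is dense in $(0,1]$. On $I_k$, let $\psi_j(t)$ be the vector with entries
\begin{equation}\label{psi}
2^{-a-b}\,\xi^j_a(t)\,\mathbf{1}\{t\le(1+q_b)2^{k-1}\},\quad a,b\le k,
\end{equation}
where $\xi^j_a$ runs over $\Xi^j$. The decomposition of $w$ is unknown, so a signal $x$ is measured by its most favourable decomposition on $I_k$:
\begin{equation}\label{norm}
|x|_{h,k}^2:=\min_{x_1+\dots+x_r=x}\sum_{j=1}^r
\Big(\|x_j\|_k^2+\mu_k\|\ip{\psi_j}{x_j}_k\|^2\Big).
\end{equation}
This minimum has a closed form. Stack the $\psi_j$ into one vector $\psi$. Let $G:=\ip{\psi}{\psi}_k$, and let $G_0$ be the block-diagonal matrix with blocks $\ip{\psi_j}{\psi_j}_k$. The \emph{blind annihilator} $\cA$ and the associated bilinear form are
\begin{equation}\label{ann}
\begin{gathered}
\cA:=\big(\mu_k^{-1}I+G_0-r^{-1}G\big)^{-1},\\
[x,y]_{h,k}:=r^{-1}\ip{x}{y}_k+r^{-2}\ip{x}{\psi}_k\,\cA\,\ip{\psi}{y}_k .
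\end{gathered}
\end{equation}
By Lemma~\ref{le1} of Appendix~A, $\cA$ exists and $|x|_{h,k}^2=[x,x]_{h,k}$. The kernel of $G_0-r^{-1}G$ consists of the vectors $c$ with $c_1^\top\psi_1=\dots=c_r^\top\psi_r$. So $\cA$ applies the full gain $\mu_k$ to the signals that every channel can reproduce. These are the signals from which every term of $w$ is independent when $h$ is true.

Each block now yields a regression equation
\begin{equation}\label{block}
\begin{gathered}
Y_k=\Phi_k\theta+[\varphi,w]_{h,k},\\
Y_k:=[\varphi,z]_{h,k},\quad \Phi_k:=[\varphi,\varphi]_{h,k}\ge0 .
\end{gathered}
\end{equation}
We also set $\Phi_0:=I$ and $Y_0:=0$.

The second step is extension. Initially $(\Omega,\lambda)=(I,0)$. At time $2^k$, as long as some $l\in\{0,\dots,k\}$ satisfies $\mathrm{tr}(\Omega^{-1}\Phi_l)>4n$, take the least such $l$ and update
\begin{equation}\label{ext}
(\Omega,\lambda)\leftarrow\big(1-\tfrac1{2n}\big)(\Omega,\lambda)+\tfrac1{2n}(\Phi_l,Y_l).
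\end{equation}
By Lemma~\ref{le2} this loop terminates, and each update multiplies $\Delta=\det\Omega$ by at least $3/2$.

The third step is the mixing \eqref{mix}. Since $\Delta\ge1$ at all times, we can put $\hat\theta_{h,k}:=\mathcal{Y}/\Delta$.

Finally, the hypotheses are compared by the residual
\[
R_{h,k}(\vartheta):=\max\Big\{\|\vartheta\|,\ \max_{1\le l\le k}|z-\varphi^\top\vartheta|_{h,l}\Big\},
\]
which is computed from the stored values of $\Phi_l$, $Y_l$ and $[z,z]_{h,l}$. The estimation law is $\hat\theta(t)=0$ for $t<2$ and
\begin{equation}\label{law}
\begin{gathered}
\hat\theta(t)=\hat\theta_{h_k,k},\quad 2^k\le t<2^{k+1},\\
h_k\in\mathop{\mathrm{arg\,min}}_{h\in\cF}R_{h,k}(\hat\theta_{h,k}).
\end{gathered}
\end{equation}

For the analysis only, fix a decomposition $w=\sum_jw_j$ with $w_j\perp\Xi^j$, where $\Xi^j$ are the channels of $h^*$. Define
\begin{equation}\label{sigma}
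\sigma_k^2:=\sum\nolimits_j\|\ip{\psi_j}{w_j}_k\|^2 .
\end{equation}
This sequence does not depend on the gains, and $\sigma_k\to0$ by Lemma~\ref{le3}. We distinguish two cases, according to whether excitation is present on all late blocks.

\textbf{Case 1)} The channels share signals that excite the regressor persistently. The law \eqref{law} uses neither these signals nor the filters that extract them.

\begin{theorem}\label{th1}
Let Assumption 1 hold, and let the following conditions be met:
\begin{enumerate}
\item[\textbf{D1)}] for each $h\in\cF$ there is a vector signal $\zeta$ such that
\begin{enumerate}
\item[a)] for every channel of $h$ and every channel of $h^*$, each entry of $\zeta$ is a finite linear combination of signals of that channel, with constant coefficients, plus an exponentially decaying term,
\item[b)] for some $\beta>0$ and all large $k$, $\|\ip{\zeta}{\varphi}_k\delta\|\ge\beta\|\delta\|$ for all $\delta\in\R^n$;
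\end{enumerate}
\item[\textbf{D2)}] $\mu_k\to\infty$ and $\mu_k\le4^k$.
\end{enumerate}
Then the law \eqref{law} achieves \eqref{goal}. More precisely, there is a constant $c$ such that, for large $k$ and $2^k\le t<2^{k+1}$,
\begin{equation}\label{rate}
\|\tilde\theta(t)\|\le\frac{c}{\sqrt{\mu_k}}\Big(1+\max_{l\le k}\sqrt{\mu_l}\,\sigma_l\Big).
\end{equation}
\end{theorem}
\emph{See Appendix B for the proof.}

Condition \textbf{D2} does not involve the signals. For \textbf{F1}, condition \textbf{D1} is the usual rank condition on instruments. For \textbf{F2} with $m<n/2$, any two of the sets $S$ share at least $n-2m$ indices. So \textbf{D1} holds if finitely many filtered copies of any $n-2m$ elements satisfy b), which is a majority rule of the kind used by \cite{kang}. Proposition~\ref{pr2} below shows that \textbf{D1} can also hold for $m=n-1$ and for \textbf{F3}.

For comparison, we recall the conditions of \cite{src}. Put
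\[
\phi:=\begin{bmatrix}\varphi\\ \cH[\varphi]\end{bmatrix},\quad
f:=w-\cH[w],\quad
\mathcal{D}:=\begin{bmatrix}I\\-I\end{bmatrix},
\]
and $M_T(t):=T^{-1}\int_{t-T}^t\phi\phi^\top ds$. The eliminators form an orthogonal matrix $[\cL_1\ \cL_2]$, with $\cL_1\in\R^{2n\times2m}$ and $2m\le n$. The annihilator $N\in\R^{2n\times2m}$ satisfies $N^\top\mathcal{D}=0$. The conditions are:
\begin{enumerate}
\item[\textbf{C1)}] $c_1I\le M_T(t)\le c_2I$,
\item[\textbf{C2)}] $T^{-1}\int_{t-T}^t\cL_2^\top\phi f\,ds\to0$ as $T\to\infty$,
\item[\textbf{C3)}] $|\det(N^\top\mathrm{adj}\{M_T(t)\}\cL_1)|\ge c_3$.
\end{enumerate}
Since \eqref{goalT} involves the limit $T\to\infty$, they are read as holding uniformly in $t\ge T$ for all large $T$, with $c_1,c_2,c_3>0$ independent of $T$. This agrees with the formulation in \cite{gpebo}.

\begin{corollary}\label{cor1}
Let $\varphi$ and $w$ be bounded and let \textbf{C1}--\textbf{C3} hold. Apply \eqref{law}, with any gain satisfying \textbf{D2}, to the equation
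\begin{equation}\label{pre}
z-\cH[z]=(\varphi-\cH[\varphi])^\top\theta+f,
\end{equation}
taking one hypothesis with the single channel $\cL_2^\top\phi$. Then \eqref{goal} holds.
\end{corollary}
\emph{See Appendix B for the proof.}

\textbf{Case 2)} No excitation condition is imposed. The informative blocks may be arbitrarily rare, different directions may be excited on different blocks, and the channels need not share any signal exactly.

\begin{theorem}\label{th2}
Under Assumption 1, the law \eqref{law} has the following properties.
\begin{enumerate}
\item[\textbf{S1)}] If $\mu_k\to\infty$ and $\sup_k\mu_k\sigma_k^2<\infty$, then
\[
\lim_{t\to\infty}\mathrm{dist}(\hat\theta(t),\cK)=0.
\]
In particular, \eqref{goal} holds if $\theta$ is identifiable.
\item[\textbf{S2)}] Let every hypothesis have one channel, as in \textbf{F1} and \textbf{F2}. For $T\ge1$ take $\mu_k=1$ if $2^k<T$, and $\mu_k=T$ otherwise. Then
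\[
\lim_{T\to\infty}\limsup_{t\to\infty}\mathrm{dist}(\hat\theta(t),\cK)=0.
\]
In particular, \eqref{goalT} holds if $\theta$ is identifiable.
\item[\textbf{S3)}] Let $\cF=\{h\}$, as in \textbf{F1} and \textbf{F3}. Fix $\varphi$, the channels, the gains, $k\ge1$ and $C>0$. Consider the pairs $(\theta,w)$ with $w\in\cP_h$, $\|\theta\|\le C$ and $|w|_{h,l}\le C$ for $l\le k$. For all these pairs and all $i$,
\[
|\tilde\theta_i(2^k)|\le C\sqrt{(\Omega^{-1})_{ii}},
\]
where $\Omega$ is the result of \eqref{ext} at time $2^k$. For every causal law and every $i$, one of these pairs gives an error of at least $1/(2\sqrt n)$ times this bound.
\end{enumerate}
\end{theorem}
\emph{See Appendix C for the proof.}

Statement \textbf{S2} can be applied to \eqref{pre}, with one hypothesis for each possible selection $\cL_2^\top\phi$ of elements. So under \textbf{C2} alone, and without knowing which elements satisfy it, the goal \eqref{goalT} is attained whenever $\theta$ is identifiable. By Section~2, no weaker replacement for \textbf{C1} and \textbf{C3} exists.

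Since $\sigma_k\to0$, the gain condition in \textbf{S1} holds for all gains that grow slowly enough. For example, $\mu_k=k$ is admissible if $\sigma_k=O(k^{-1/2})$, which corresponds to correlations that decay like $1/\sqrt{\ln t}$. Some condition beyond identifiability is unavoidable, even when the eliminators are known.

\begin{proposition}\label{pr1}
Let $n=1$ and $\cF=\{(\Xi_{\{1\}})\}$. No deterministic causal law achieves \eqref{goal} for all $\theta$ and all bounded $\varphi,w$ for which Assumption 1 holds and $\theta$ is identifiable.
\end{proposition}
\emph{See Appendix D for the proof.}

We next express the conditions through frequencies. Call a signal \emph{almost periodic} if it is a Bohr almost periodic function plus a bounded term that tends to zero. Put
\[
\begin{gathered}
F_x(\omega):=\lim_{t\to\infty}\frac1t\int_0^tx(s)e^{-\im\omega s}ds,\\
\Lambda_S:=\{\omega:\ F_{\varphi_i}(\omega)\ne0\text{ for some }i\in S\}.
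\end{gathered}
\]
For $h=(\Xi_{S_1},\dots,\Xi_{S_r})$ put $\Lambda_h:=\bigcap_j\Lambda_{S_j}$. A set of frequencies \emph{excites} $\varphi$ if the real and imaginary parts of $F_\varphi(\omega)$ over this set span $\R^n$.

\begin{proposition}\label{pr2}
Let $\varphi$ be almost periodic, and let all channels have the form $\Xi_S$.
\begin{enumerate}
\item[1)] An almost periodic signal $x$ belongs to $\cP_h$ if and only if $F_x=0$ on $\Lambda_h$.
\item[2)] The vector $\theta$ is identifiable for every $w$ allowed by Assumption 1 if and only if $\Lambda_h\cap\Lambda_{h'}$ excites $\varphi$ for all $h,h'\in\cF$.
\item[3)] Let Assumption 1 and the condition in 2) hold. Let $\varphi$ and $w$ be finite sums of sinusoids plus exponentially decaying terms. Then \textbf{D1} holds, and $\mu_k=4^k$ gives $\|\tilde\theta(t)\|=O(1/t)$.
\end{enumerate}
\end{proposition}
\emph{See Appendix D for the proof.}

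Thus one unknown independent element (\textbf{F2} with $m=n-1$) guarantees identifiability exactly when the frequencies shared by any two elements excite $\varphi$. Under \textbf{F3}, the perturbation may contain every frequency that is absent from at least one element.

\textbf{Remark 1.} \emph{Random noise is covered as well. Let each $w_j$ have zero mean and almost surely finite power, and be statistically independent of $\Xi^j$. Let $|\mathrm{E}\,w_j(t)w_j(s)|\le\kappa(t-s)$ with $\kappa$ integrable, and let the channels have a deterministic bound. Then $\mathrm{E}(\int_J\xi_a^jw_j\,ds)^2\le c|J|$ for every interval $J$, so $\mathrm{E}\sigma_k^2=O(2^{-k})$. For $\mu_k=2^{\gamma k}$ with $0<\gamma<1$, it follows that $\sum_k\mu_k\sigma_k^2<\infty$ almost surely. This gives the gain condition of \textbf{S1} and, by Lemma~\ref{le3}, $w_j\perp\Xi^j$.}

\textbf{Remark 2.} \emph{Block $k$ uses only $k$ signals of each channel, so the filters can be switched on one after another. A late start changes each signal by an exponentially decaying term and leaves $\cP_h$ unchanged. The number of states then grows as a power of $\ln t$. The law is intended for constant parameters. Unlike a sliding-window law, it has no fixed response time to a parameter change.}

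\section{Examples}
The examples below are worked analytically. All of them use the family \textbf{F3} and the gain $\mu_k=4^k$.

\textbf{Example 1.} Consider
\begin{equation}\label{ex}
\begin{gathered}
\varphi_1=\cos t+\cos2t,\quad\varphi_2=\sin t+\cos3t,\\
w=\cos2t+\sin2t+\cos3t+\sin3t .
\end{gathered}
\end{equation}
Least squares has the asymptotic bias $[\frac12\ \frac12]^\top$. With $\omega=i+1$, the means of $\varphi_if$ and $\cH[\varphi_i]f$ are
\[
\frac{\omega^2+\alpha\omega}{2(\omega^2+\alpha^2)}\quad\text{and}\quad
\frac{\alpha\omega}{2(\omega^2+\alpha^2)} .
\]
So all four elements of $\phi$ are correlated with $f$, and no selection of them satisfies \textbf{C2}. On the other hand, $\Lambda_h=\{\pm1\}$, $F_w(\pm1)=0$ and $F_\varphi(1)=\frac12[1\ \,{-\im}]^\top$. Proposition~\ref{pr2} gives $\|\tilde\theta(t)\|=O(1/t)$.

\textbf{Example 2.} Multiply $\varphi$ and $w$ in \eqref{ex} by the indicator $g$ of any infinite union of blocks, however sparse. Take $w_1=g(\cos3t+\sin3t)$ and $w_2=w-w_1$. On each block, every filter output is a steady-state response plus a transient from a bounded initial state. The proof of Proposition~\ref{pr2}, part 3), therefore applies block by block and gives $\sigma_k=O(2^{-k})$.

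The same proof shows that each channel reproduces $\zeta=g[\cos t\ \sin t]^\top$ with an error whose energy on a block is bounded. Hence $\ip{\zeta}{x}_k\to0$ for all $x\in\cP_h$. But $\ip{\zeta}{\varphi^\top\delta}_k\to\delta/2$ along the blocks where $g=1$. So $\theta$ is identifiable, and \textbf{S1} gives \eqref{goal}, although $\varphi$ may vanish on arbitrarily long intervals.

\textbf{Example 3.} Let $B(s)/A(s)$ be a stable plant, where $A$ is monic of degree $n_y>\deg B$, and $A,B$ are coprime. Both of its signals are measured with errors:
\[
u=u_0+v_u,\quad y=\tfrac{B}{A}[u_0]+v_y .
\]
Let $u_0,v_u,v_y$ be finite sums of sinusoids with unknown, pairwise disjoint frequency sets. Let $u_0$ have at least $n_y$ positive frequencies with $B(\im\omega)\ne0$. Take a monic Hurwitz polynomial $L$ of degree $n_y$. Put $z=\frac{s^{n_y}}{L}[y]$, and let $\varphi$ consist of $-\frac{s^d}{L}[y]$ and $\frac{s^d}{L}[u]$, $0\le d<n_y$.

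Then $w=\frac AL[v_y]-\frac BL[v_u]$ up to a decaying term. The set $\Lambda_h$ contains only frequencies of $u_0$, so $w\in\cP_h$. It contains the $n_y$ frequencies above and their negatives. A real vector $\delta$ with $\delta^\top F_\varphi=0$ on $\Lambda_h$ thus defines polynomials $a,b$ of degree less than $n_y$ such that $bA-aB$ has $2n_y$ roots. Hence $bA=aB$, and coprimeness gives $\delta=0$. By Proposition~\ref{pr2}, all plant parameters are estimated with error $O(1/t)$.

\section{Conclusion}
A DREM procedure has been proposed whose annihilator is computed from measured correlations. For bounded regressors, it removes perturbations that are sums of finite-power terms, each independent of some unknown regressor element. The error converges to zero under the rank condition \textbf{D1}, or under identifiability when the gain grows slowly enough. If the whole perturbation is independent of some elements, identifiability alone gives an arbitrarily small error.

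Two questions remain open. The first is whether the same guarantees can be had with a fixed number of states. The second is whether \textbf{S2} extends to hypotheses with several channels.

\begin{thebibliography}{99}

\bibitem[Anderson and Duffin(1969)]{ad}
Anderson, W.N. and Duffin, R.J. (1969). Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 26, 576--594.

\bibitem[Andrews(1999)]{andrews}
Andrews, D.W.K. (1999). Consistent moment selection procedures for generalized method of moments estimation. \emph{Econometrica}, 67(3).

\bibitem[Aranovskiy et~al.(2016)]{drem}
Aranovskiy, S., Bobtsov, A., Ortega, R., and Pyrkin, A. (2016). Parameters estimation via dynamic regressor extension and mixing. In \emph{Proc. American Control Conf.}, 6971--6976.

\bibitem[Besicovitch(1932)]{bes}
Besicovitch, A.S. (1932). \emph{Almost Periodic Functions}. Cambridge University Press.

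\bibitem[Chowdhary and Johnson(2010)]{cl}
Chowdhary, G. and Johnson, E. (2010). Concurrent learning for convergence in adaptive control without persistency of excitation. In \emph{Proc. IEEE Conf. on Decision and Control}, 3674--3679.

\bibitem[Gilson and Van den Hof(2001)]{gilson}
Gilson, M. and Van den Hof, P. (2001). On the relation between a bias-eliminated least-squares (BELS) and an IV estimator in closed-loop identification. \emph{Automatica}, 37(10), 1593--1600.

\bibitem[Glushchenko and Lastochkin(2024a)]{src}
Glushchenko, A. and Lastochkin, K. (2024a). Unbiased parameter estimation via DREM with annihilators. arXiv:2403.11076.

\bibitem[Glushchenko and Lastochkin(2024b)]{ivdrem}
Glushchenko, A. and Lastochkin, K. (2024b). Instrumental variables based DREM for online asymptotic identification of perturbed linear systems. arXiv:2312.15631.

\bibitem[Glushchenko and Lastochkin(2026)]{gpebo}
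Glushchenko, A. and Lastochkin, K. (2026). Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design. arXiv:2604.21384.

\bibitem[Hakvoort and Van den Hof(1995)]{hakvoort}
Hakvoort, R.G. and Van den Hof, P. (1995). Consistent parameter bounding identification for linearly parametrized model sets. \emph{Automatica}, 31(7), 957--969.

\bibitem[Kang et~al.(2016)]{kang}
Kang, H., Zhang, A., Cai, T.T., and Small, D.S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.}, 111, 132--144.

\bibitem[Kettenring(1971)]{kettenring}
Kettenring, J.R. (1971). Canonical analysis of several sets of variables. \emph{Biometrika}, 58(3), 433--451.

\bibitem[Khachiyan(1996)]{khachiyan}
Khachiyan, L.G. (1996). Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.}, 21(2), 307--320.

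\bibitem[Mei et~al.(2026)]{mei}
Mei, Z., Fan, Q., and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.

\bibitem[Milanese and Vicino(1991)]{mv}
Milanese, M. and Vicino, A. (1991). Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. \emph{Automatica}, 27(6), 997--1009.

\bibitem[S\"oderstr\"om(2007)]{eiv}
S\"oderstr\"om, T. (2007). Errors-in-variables methods in system identification. \emph{Automatica}, 43(6), 939--958.

\bibitem[S\"oderstr\"om and Stoica(1983)]{iv}
S\"oderstr\"om, T. and Stoica, P. (1983). \emph{Instrumental Variable Methods for System Identification}. Springer.

\bibitem[Wang et~al.(2024)]{wang}
Wang, L. et al. (2024). Identifiability implies robust, globally exponentially convergent on-line parameter estimation. \emph{Int. J. Control}. See also arXiv:2108.08436.

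\bibitem[Wynn(1970)]{wynn}
Wynn, H.P. (1970). The sequential generation of D-optimum experimental designs. \emph{Ann. Math. Statist.}, 41(5), 1655--1664.

\bibitem[Zheng and Feng(1995)]{bels}
Zheng, W.X. and Feng, C.B. (1995). A bias-correction method for indirect identification of closed-loop systems. \emph{Automatica}, 31(7), 1019--1024.

\end{thebibliography}

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{le1}
The matrix $G_0-r^{-1}G$ is positive semidefinite. The minimum in \eqref{norm} over $x_j\in L_2(I_k)$ is attained and equals $[x,x]_{h,k}$.
\end{lemma}

\emph{Proof.} Write $x_j=x/r+y_j$. Then $y$ ranges over the Hilbert space $V=\{y:\sum_jy_j=0\}$ with $\|y\|_V^2=\sum_j\|y_j\|_k^2$. Define $Ky:=(\ip{\psi_j}{y_j}_k)_j$ on $V$. Its adjoint is
\[
K^*c=(c_j^\top\psi_j-r^{-1}c^\top\psi)_j ,
\]
so $KK^*=G_0-r^{-1}G\ge0$. With $v:=r^{-1}\ip{\psi}{x}_k$, the functional in \eqref{norm} equals
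\[
r^{-1}\|x\|_k^2+\|y\|_V^2+\mu_k\|v+Ky\|^2 .
\]
At $y=-K^*\cA v$ we have $v+Ky=\mu_k^{-1}\cA v$, and hence $y+\mu_kK^*(v+Ky)=0$. By convexity this point is the minimizer. There the last two terms sum to
\[
v^\top\cA(KK^*+\mu_k^{-1}I)\cA v=v^\top\cA v .\qquad\square
\]

\begin{lemma}\label{le2}
Each update \eqref{ext} multiplies $\det\Omega$ by at least $3/2$, and the loop terminates. After it, $\Phi_l\le4n\Omega$ for $0\le l\le k$. Moreover, for every $\vartheta\in\R^n$ and $\delta:=\hat\theta_{h,k}-\vartheta$,
\begin{gather}
\delta^\top\Omega\delta\le R_{h,k}(\vartheta)^2,\label{A1}\\
R_{h,k}(\hat\theta_{h,k})\le(1+2\sqrt n)R_{h,k}(\vartheta).\label{A2}
\end{gather}
\end{lemma}

\emph{Proof.} Let $p=1/(2n)$. An update keeps $\Omega$ positive definite, and the eigenvalues of $\Omega^{-1}\Phi_l$ are nonnegative. The determinant is therefore multiplied by
\[
(1-p)^n\det\Big(I+\frac{p\,\Omega^{-1}\Phi_l}{1-p}\Big)\ge(1-np)(1+4np)=\frac32 .
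\]
At all times $(\Omega,\lambda)=\sum_{l=0}^kp_l(\Phi_l,Y_l)$ for a probability vector $(p_l)$. The determinant is bounded on the convex hull of $\Phi_0,\dots,\Phi_k$, so the loop stops. Then $\mathrm{tr}(\Omega^{-1}\Phi_l)\le4n$, which gives $\Phi_l\le4n\Omega$.

Put $R:=R_{h,k}(\vartheta)$. For $l\ge1$, the Cauchy--Schwarz inequality gives
\[
\delta^\top(Y_l-\Phi_l\vartheta)=[\varphi^\top\delta,z-\varphi^\top\vartheta]_{h,l}
\le R\,(\delta^\top\Phi_l\delta)^{1/2}.
\]
For $l=0$ the left side is $-\delta^\top\vartheta$, and the same bound holds. Since $\Omega\delta=\lambda-\Omega\vartheta$, averaging with the weights $p_l$ and using concavity of the square root gives $\delta^\top\Omega\delta\le R(\delta^\top\Omega\delta)^{1/2}$. This is \eqref{A1}. Hence $(\delta^\top\Phi_l\delta)^{1/2}\le2\sqrt nR$ for $0\le l\le k$, and the triangle inequality gives \eqref{A2}. \hfill$\square$

\begin{lemma}\label{le3}
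Let $x$ have finite power.
\begin{enumerate}
\item[1)] $x\perp\Xi^j$ if and only if $\|\ip{\psi_j}{x}_k\|\to0$.
\item[2)] If $\mu_k\to\infty$ and $\sup_k|x|_{h,k}<\infty$, then $x\in\cP_h$.
\end{enumerate}
\end{lemma}

\emph{Proof.} A locally square-integrable signal has finite power exactly when its norms $\|\cdot\|_k$ are bounded.

1) For $q\in[0,1]$ put
\[
E_{a,k}(q):=2^{1-k}\int_{2^{k-1}}^{(1+q)2^{k-1}}\xi_a^jx\,ds .
\]
The entries of $\ip{\psi_j}{x}_k$ are $2^{-a-b}E_{a,k}(q_b)$, $a,b\le k$. We have $E_{a,k}(0)=0$, and the Cauchy--Schwarz inequality gives
\[
|E_{a,k}(q)-E_{a,k}(q')|\le c|q-q'|^{1/2}
\]
with $c$ independent of $a$ and $k$.

If \eqref{ind} holds, each entry tends to zero. By dominated convergence, so does the norm.

Conversely, let the norm tend to zero, and fix $a$. The equicontinuous functions $E_{a,k}$ tend to zero on a dense set, so $\epsilon_k:=\sup_q|E_{a,k}(q)|\to0$. For $t\in I_k$,
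\[
\frac1t\Big|\int_1^t\xi_a^jx\,ds\Big|\le\sum_{l=1}^k2^{l-k}\epsilon_l\to0 .
\]

2) Define $x_1,\dots,x_r$ on each $I_k$ as the minimizer in \eqref{norm}, and put $x_j=x/r$ on $[0,1)$. Then $x=\sum_jx_j$. With $C:=\sup_k|x|_{h,k}$ we have $\|x_j\|_k\le C$ and $\|\ip{\psi_j}{x_j}_k\|\le C\mu_k^{-1/2}\to0$. So $x_j\perp\Xi^j$ by part 1). \hfill$\square$

Both theorems start from the following bound. Substituting the decomposition $w=\sum_jw_j$ into \eqref{norm} gives
\begin{equation}\label{A3}
R_{h^*,k}(\theta)\le B_k:=c_0+\max_{l\le k}\sqrt{\mu_l}\,\sigma_l ,
\end{equation}
where $c_0:=\|\theta\|+\sup_l(\sum_j\|w_j\|_l^2)^{1/2}$ does not depend on the gains. Write $\hat\theta_k:=\hat\theta(2^k)$. By the choice of $h_k$, and by \eqref{A2} with $h=h^*$ and $\vartheta=\theta$,
\begin{equation}\label{A4}
R_{h_k,k}(\hat\theta_k)\le(1+2\sqrt n)B_k .
\end{equation}

\section{Proofs of Theorem 1 and Corollary 1}
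Below, $c$ denotes constants that do not depend on $k$.

\emph{Proof of Theorem~\ref{th1}.} Fix $h\in\cF$, the corresponding $\zeta$, and $h'\in\{h,h^*\}$. Since $q_1=1$, the vector $\psi_j$ contains $2^{-a-1}\xi_a^j$ on the whole of $I_k$ for all $a\le k$. So \textbf{D1}a) gives, for large $k$ and each channel of $h'$,
\[
\zeta=U_{j,k}\psi_j+e_j\ \text{ on }I_k,\quad\|U_{j,k}\|\le c,
\]
where $U_{j,k}$ is a constant matrix and $e_j$ decays exponentially. By \textbf{D2}, $\|e_j\|_k\le c2^{-k}\le c\mu_k^{-1/2}$. For any $x\in L_2(I_k)$, the minimizing decomposition in \eqref{norm} then yields
\[
\begin{aligned}
\|\ip{\zeta}{x}_k\|&\le\sum\nolimits_j\big(c\|\ip{\psi_j}{x_j}_k\|+\|e_j\|_k\|x_j\|_k\big)\\
&\le c\mu_k^{-1/2}|x|_{h',k}.
\end{aligned}
\]
As $\cF$ is finite, the constants and the threshold on $k$ can be taken common to all $h$.

Now take $h=h_k$ and write
\[
\varphi^\top(\hat\theta_k-\theta)=w-(z-\varphi^\top\hat\theta_k).
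\]
Apply the last bound to the first term with $h'=h^*$, and to the second with $h'=h_k$. By \textbf{D1}b), \eqref{A3} and \eqref{A4},
\[
\beta\|\hat\theta_k-\theta\|\le c\mu_k^{-1/2}(2+2\sqrt n)B_k ,
\]
which is \eqref{rate}. Since $\mu_k$ is nondecreasing and unbounded, for every $l_0$
\[
\limsup_{k\to\infty}\mu_k^{-1/2}B_k\le\sup_{l>l_0}\sigma_l .
\]
The right side tends to zero as $l_0\to\infty$, which proves \eqref{goal}. \hfill$\square$

\emph{Proof of Corollary~\ref{cor1}.} Condition \textbf{C2} with $T=t$ gives Assumption~1 for \eqref{pre}. Take $\zeta=\cL_2^\top\phi$, so that \textbf{D1}a) holds. The matrix $M:=\ip{\phi}{\phi}_k$ equals $M_T(t)$ with $T=2^{k-1}$ and $t=2^k$. The regressor of \eqref{pre} is $\mathcal{D}^\top\phi$. So \textbf{D1}b) requires a lower bound on $\|\cL_2^\top v\|$, where $v:=M\mathcal{D}\delta$.

We have $N^\top M^{-1}v=0$ and $\cL_1\cL_1^\top+\cL_2\cL_2^\top=I$, so
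\[
(N^\top M^{-1}\cL_1)\cL_1^\top v=-(N^\top M^{-1}\cL_2)\cL_2^\top v .
\]
Both matrices in parentheses are bounded by \textbf{C1}. By \textbf{C1} and \textbf{C3}, the determinant of the first has modulus at least $c_3c_2^{-4mn}$, so its inverse is bounded too. Hence $\|v\|\le c\|\cL_2^\top v\|$. Also $\|v\|\ge c_1\|\mathcal{D}\delta\|\ge c_1\|\delta\|$. This gives \textbf{D1}b), and Theorem~\ref{th1} applies. \hfill$\square$

\section{Proof of Theorem 2}
In both \textbf{S1} and \textbf{S2}, $\bar B:=\sup_kB_k$ is finite. By \eqref{A4}, the sequence $\hat\theta_k$ is bounded. It is therefore enough to bound the distance from its limit points to $\cK$.

Let $\vartheta$ be a limit point. Choose a subsequence converging to $\vartheta$ on which $h_k$ equals a fixed $h$. For fixed $l$, inequality \eqref{A4} bounds $|z-\varphi^\top\hat\theta_k|_{h,l}$ for all $k\ge l$ in this subsequence. Passing to the limit gives
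\begin{equation}\label{C1}
|z-\varphi^\top\vartheta|_{h,l}\le(1+2\sqrt n)\bar B\quad\text{for all }l\ge1.
\end{equation}

\textbf{S1.} By \eqref{C1} and Lemma~\ref{le3}, $z-\varphi^\top\vartheta\in\cP_h$. Hence $\vartheta\in\cK$.

\textbf{S2.} For the given gains, $\bar B\le\sqrt T\,\eta(T)$, where
\[
\eta(T):=\frac{c_0+\sup_l\sigma_l}{\sqrt T}+\sup_{2^l\ge T}\sigma_l\to0\quad(T\to\infty).
\]
With one channel, $|x|_{h,l}^2=\|x\|_l^2+\mu_l\|\ip{\psi}{x}_l\|^2$. The function
\[
\rho_h(v_0,v):=\limsup_{l\to\infty}\|\ip{\psi}{v_0z-\varphi^\top v}_l\|
\]
is a finite seminorm on $\R^{1+n}$ that does not depend on $T$. By \eqref{C1},
\begin{equation}\label{C2}
\rho_h(1,\vartheta)\le(1+2\sqrt n)\eta(T).
\end{equation}
A seminorm on a finite-dimensional space dominates a positive multiple of the distance to its kernel. So there is a matrix $P_h$, with the same kernel as $\rho_h$, such that $\|P_h(v_0,v)\|\le\rho_h(v_0,v)$. By Lemma~\ref{le3}, the zero set $\cK_h$ of the affine map $v\mapsto P_h(1,v)$ is contained in $\cK$.

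If $\cK_h$ is empty, the image of this map is an affine subspace that misses the origin. The norm of the map is then bounded away from zero, and \eqref{C2} excludes this $h$ for large $T$. Otherwise $\mathrm{dist}(v,\cK_h)\le c_h\|P_h(1,v)\|$ for all $v$, with a constant $c_h$ independent of $T$. Since $\cF$ is finite, for large $T$ all limit points satisfy $\mathrm{dist}(\vartheta,\cK)\le c\,\eta(T)$, with $c$ independent of $T$.

\textbf{S3.} For the pairs in question, $R_{h,k}(\theta)\le C$. The upper bound follows from \eqref{A1} and $\tilde\theta_i^2\le(\Omega^{-1})_{ii}\,\tilde\theta^\top\Omega\tilde\theta$.

For the lower bound, note that $\Omega$ does not depend on $z$. Let $\mathbf{e}_i$ be the $i$th coordinate vector, and put
\[
\delta:=\frac{C\,\Omega^{-1}\mathbf{e}_i}{2\sqrt{n(\Omega^{-1})_{ii}}}.
\]
Then $\delta^\top\Phi_l\delta\le4n\,\delta^\top\Omega\delta=C^2$ for $0\le l\le k$. Signals of compact support belong to $\cP_h$. So both pairs
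\[
\theta=\pm\delta,\quad w=\mp\varphi^\top\delta\,\mathbf{1}\{t\le2^k\}
\]
are in the class, and both give $z=0$ on $[0,2^k]$. A causal law returns the same estimate for them. For one of the two, its $i$th error is at least $\delta_i=C\sqrt{(\Omega^{-1})_{ii}}/(2\sqrt n)$. \hfill$\square$

\section{Proofs of Propositions 1 and 2}
\emph{Proof of Proposition~\ref{pr1}.} Suppose that such a law exists. Put $\varphi=1$ and $z=0$ on $[0,1]$, and extend these signals in stages $p=1,2,\dots$.

At stage $p$, let the signals be defined on $[0,\tau]$. Consider the continuation $\varphi=z=1/p$ for all $t>\tau$. It corresponds to $\theta=1$ and a bounded perturbation of compact support. The mean of $\varphi(z-\varphi\vartheta)$ is $(1-\vartheta)/p^2$, so $\cK=\{1\}$. The law therefore gives $\hat\theta(\tau_p)>1/2$ at some time $\tau_p\ge\tau+1$. Keep this continuation up to $\tau_p$, put $\varphi=1$ and $z=0$ on $(\tau_p,2\tau_p]$, and pass to the next stage.

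The resulting signals are bounded, and $z(t)\to0$. So Assumption~1 holds with $\theta=0$ and $w=z$. At $t=2\tau_p$,
\[
\Big|\frac1t\int_0^t\varphi(z-\varphi\vartheta)\,ds\Big|\ge\frac{|\vartheta|}2-o(1),
\]
so $\cK=\{0\}$. By causality, $\hat\theta(\tau_p)>1/2$ for all $p$. This contradicts \eqref{goal}. \hfill$\square$

\emph{Proof of Proposition~\ref{pr2}.} Convergence in mean square refers to the seminorm $\limsup_{t\to\infty}(t^{-1}\int_0^t|x|^2ds)^{1/2}$. We use two facts from \cite{bes}. By Parseval's identity, the mean of $|x|^2$ equals $\sum_\omega|F_x(\omega)|^2$ for almost periodic $x$. By the Riesz--Fischer theorem, every trigonometric series with distinct real frequencies and square-summable coefficients converges in mean square to a signal of finite power. Note also that $\cH^d[\varphi_i]$ is almost periodic, with coefficients $\cH(\im\nu)^dF_{\varphi_i}(\nu)$.

1) Let $y\perp\Xi_S$ and $\omega\in\Lambda_S$, and choose $i\in S$ with $F_{\varphi_i}(\omega)\ne0$. The function
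\[
\chi(\nu):=2\cH(\im\nu)-1=\frac{\alpha-\im\nu}{\alpha+\im\nu}
\]
is injective and has modulus one. Consider the filter
\[
Q_p:=\frac1p\sum_{d=0}^{p-1}\chi(\omega)^{-d}(2\cH-1)^d .
\]
Its frequency response has modulus at most one and equals one at $\omega$. It tends to zero at every other frequency as $p\to\infty$. By Parseval's identity and dominated convergence, $Q_p[\varphi_i]\to F_{\varphi_i}(\omega)e^{\im\omega t}$ in mean square.

Each $Q_p[\varphi_i]$ is a finite combination of signals of $\Xi_S$, so its mean product with $y$ is zero. Since $y$ is real and has finite power, the Cauchy--Schwarz inequality gives $F_y(\omega)=0$. Applying this to each term of $x\in\cP_h$ shows that $F_x=0$ on $\Lambda_h$.

Conversely, let $F_x=0$ on $\Lambda_h$. Assign each frequency $\omega$ of $x$ to the first $j$ with $\omega\notin\Lambda_{S_j}$. The assignment is symmetric in $\pm\omega$. By the Riesz--Fischer theorem, the $j$th part of the Fourier series of $x$ converges in mean square to a real signal $x_j$ of finite power. Its symmetric partial sums are independent of $\Xi_{S_j}$, and hence so is $x_j$. The remainder $x-\sum_jx_j$ has zero mean square and can be added to $x_1$. So $x\in\cP_h$.

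2) Identifiability fails for some admissible $w$ exactly when $\varphi^\top\delta=w'-w$ for some $\delta\ne0$, $h,h'\in\cF$, $w\in\cP_h$ and $w'\in\cP_{h'}$. The space $\cP_h+\cP_{h'}$ is the space defined by the concatenation of the lists $h$ and $h'$. By 1), it contains $\varphi^\top\delta$ if and only if $\delta^\top F_\varphi=0$ on $\Lambda_h\cap\Lambda_{h'}$.

3) Let $\zeta$ consist of $\cos\omega t$ and $\sin\omega t$ for $\omega\in\Lambda_h\cap\Lambda_{h^*}$. For such an $\omega$, every channel of $h$ or $h^*$ contains an element $\varphi_i$ with $F_{\varphi_i}(\omega)\ne0$. The values of $\cH$ at the finitely many frequencies of $\varphi_i$ are distinct. By interpolation, some polynomial in $\cH$ maps $\varphi_i$ to $e^{\im\omega t}$ plus an exponentially decaying term. Taking real and imaginary parts gives \textbf{D1}a). The rows of $\ip{\zeta}{\varphi}_k$ converge to $\mathrm{Re}\,F_\varphi^\top(\omega)$ and $-\mathrm{Im}\,F_\varphi^\top(\omega)$, which span $\R^n$. This gives \textbf{D1}b).

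Decompose $w$ by frequencies as in 1), and put its decaying term into $w_1$. Write $\cH^d[\varphi_i]=y_d+e_d$, where $y_d$ is the steady-state response. Since $|\cH(\im\nu)|\le1$, the amplitudes in $y_d$ are bounded uniformly in $d$, and so are the values $e_d(0)$. The equation $\dot e_d=-\alpha e_d+\alpha e_{d-1}$ gives
\[
\|e_d\|_{L_1}\le\|e_{d-1}\|_{L_1}+|e_d(0)|/\alpha ,
\]
so $\|e_d\|_{L_1}\le c(1+d)$.

For $i\in S_j$, the product of $y_d$ with the sinusoidal part of $w_j$ is a sum of sinusoids with fixed nonzero frequencies. Its integrals over all intervals are therefore bounded uniformly in $d$. The $a$th signal of a channel has $d<a$, so $|\int_J\xi_a^jw_j\,ds|\le ca$ for every interval $J$. By \eqref{psi} and \eqref{sigma}, $\sigma_k=O(2^{-k})$. With $\mu_k=4^k$, the bound \eqref{rate} becomes $\|\tilde\theta(t)\|=O(2^{-k})=O(1/t)$. \hfill$\square$

\end{document}
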